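# Don't Be So Smooth: Nonmonotone Line Search on Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work trains deep models with the nonmonotone line search of Zhang and Hager, setting its memory parameter to $\xi=1$. However, the accompanying rates assume smooth losses, and monotone line searches are known to stall at kinks. We ask whether memory can replace smoothness, and show that with full batches it can. On Lipschitz convex functions, the unmodified line search has worst-case limiting error of order $\sqrt{1-\xi}$, and we bound the number of iterations independently of the dimension. On sharp functions it converges linearly once the memory length is of the order of the squared condition number, and this order is necessary. With $\xi=1$ it minimizes every convex function whose solution set is nonempty and bounded. A new initial step size then gives the rate $O(\sqrt{\log k/k})$ at every iterate, without knowledge of the optimal value or the distance to it. We also treat nonconvex losses, and show that the mini-batch rule can stall for every $\xi$, even under interpolation.

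## 1 Introduction

A backtracking line search (Armijo, 1966) relies on smoothness to keep its steps from becoming too small. Without smoothness, Gradient Descent (GD) can zigzag into a kink with summable step sizes and converge to a non-optimal point (Wolfe, 1975; Asl and Overton, 2020). For this reason, subgradient methods normally use prescribed step sizes or an estimate of the optimal value.

The PoNoS method of Galli, Rauhut and Schmidt (2023) combines a Polyak initial step with the line search of Zhang and Hager (2004). Trial points are compared with an average $C_k$ of past losses, whose memory length is $1/(1-\xi)$. The analysis of PoNoS assumes smoothness and keeps $\xi$ small, so that the memory does no harm. Its experiments use $\xi=1$ and include ReLU networks. In this paper, we ask a different question: *can the memory do the job of smoothness?*

The quantity to follow is the slack $s_k=C_k-f(w_k)$. On a $G$-Lipschitz function, steps of order $s_k/G^2$ are always accepted. The slack grows when the loss decreases, and it shrinks when the loss increases or old values are forgotten. Since a negative subgradient need not be a descent direction, one step can destroy almost all of it. Our main contribution is to show that the slack recovers, at a speed that does not depend on the dimension. This yields complexity bounds for the unmodified line search on nonsmooth convex functions. The argument covers the default values of PoNoS, namely $\xi=1$ and Armijo constant $c=1/2$.

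The analysis also suggests an initial step size proportional to the slack. Polyak's rule measures the gap to an optimal value that has to be known, whereas this one measures the gap to the running mean of the losses. As a second contribution, we prove that it attains the optimal nonsmooth rate up to a factor $\sqrt{\log k}$. Finally, two counterexamples show that our memory requirement has the right order and that the guarantees fail when $C_k$ mixes the losses of different samples.

## 2 Related Works

Nonmonotone line searches were introduced by Grippo et al. (1986), and the averaged version by Zhang and Hager (2004). Galli et al. (2026) prove that the gradients vanish for a variant of the latter on $C^1$ functions. They also bound its step size from below in terms of the slack when the gradient is Hölder continuous. Aragón-Artacho et al. (2025) and Kanzow and Lehmann (2026) analyze nonmonotone subgradient methods on upper-$C^2$ functions, which satisfy a local descent lemma. A convex function in any of these classes is differentiable, so none of them contains $|w|$.

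Line searches for nonsmooth convex functions obtain their tolerance from outside the method. Nesterov (2015) adds the target accuracy to the test, Ferreira et al. (2023) add a prescribed sequence, and Krejić et al. (2022) restrict the search to steps of order $1/k$. To our knowledge, no rate was known when the only tolerance is the memory of past losses. Methods designed to be parameter-free already attain the optimal rate up to smaller factors than ours, for averaged iterates (Carmon and Hinder, 2022; Defazio and Mishchenko, 2023). We do not improve their oracle complexity.

Our proofs insert the line search condition into the recursion for a squared distance, as in Vaswani et al. (2019) and Galli et al. (2023). Comparing subgradient iterates with non-optimal points is a device from last-iterate analysis (Shamir and Zhang, 2013; Zamani and Glineur, 2023). The new ingredient is a potential that integrates the distances to all sublevel sets, with a weight that is singular at $C_k$. Our first counterexample extends the argument of Asl and Overton (2020) from $\xi=0$ to $\xi<1$.

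## 3 Methods

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, let $g_k\in\partial f(w_k)$ be any Clarke subgradient, and let $w_{k+1}=w_k-\eta_kg_k$. Given $\delta\in(0,1)$ and an initial step $\eta_{k,0}$, we take $\eta_k=\eta_{k,0}\delta^{l_k}$ with the least integer $l_k\ge0$ such that

$$f(w_k-\eta_kg_k)\le C_k-c\eta_k\|g_k\|^2.\tag{1}$$

With $\xi\in(0,1]$ and $Q_1=1$, the reference values for $k\ge1$ are

$$C_k=\max\Big\{\frac{\xi Q_kC_{k-1}+f(w_k)}{Q_{k+1}},\,f(w_k)\Big\},\qquad Q_{k+1}=\xi Q_k+1.\tag{2}$$

The mini-batch rule replaces $f$ by a sampled loss $f_{i_k}$. It appears only in Theorem 6.

We write $s_k=C_k-f(w_k)$, $d_k=C_k-f(w_{k+1})$ and $\tau_k=1/Q_{k+2}\ge1-\xi$. With full batches, the first entry attains the maximum in (2), so

$$d_k\ge c\eta_k\|g_k\|^2,\qquad C_{k+1}=C_k-\tau_kd_k,\qquad s_{k+1}=(1-\tau_k)d_k.\tag{3}$$

We consider a run finished if $g_k=0$ or $w_k$ is an exact minimizer. We start from any $C_0>f(w_0)$. Then $s_k>0$ for all $k$, and every search terminates. The customary choice $C_0=f(w_0)$ is also admissible if $f$ is differentiable at $w_0$ and $g_0=\nabla f(w_0)$. In that case $s_1>0$, and Theorems 1, 2 and 4 hold with the same proofs, counting from $k=1$.

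We consider the two initial step sizes of Galli et al. (2023):

$$\eta_{k,0}\in[\bar\eta,\eta^{\max}]\qquad\text{or}\qquad\eta_{k,0}=\min\Big\{\frac{f(w_k)-\ell}{c_p\|g_k\|^2},\,\eta^{\max}\Big\}.\tag{4}$$

Here $\bar\eta>0$, $c_p\in(0,1)$, and $\ell$ is any lower bound on $f$. For the second (Polyak) choice we set $\bar\eta=\eta^{\max}$. PoNoS combines it with the resetting technique

$$\eta_k=\eta_{k,0}\delta^{\bar l_k+l_k},\qquad\bar l_0=0,\quad\bar l_{k+1}=\max\{\bar l_k+l_k-1,0\}.\tag{5}$$

Resetting is used only where we say so. Our new initial step size is, for a given $\bar h>0$,

$$\eta_{0,0}=\bar hs_0,\qquad\eta_{k,0}=\eta_{k-1}\frac{s_k}{s_{k-1}}.\tag{6}$$

In the convex results, we assume that the set $W^*$ of minimizers is nonempty and bounded. Let $f^*$ be the minimum and $\Delta_k=C_k-f^*$. This sequence decreases and bounds $f(w_k)-f^*$ from above. Sublevel sets are compact, so the subgradients on $\{f\le C_0\}$ have norm at most some $G$, and the radii

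$$R_\epsilon=\max\{\operatorname{dist}(w,W^*):f(w)\le f^*+\epsilon\},\qquad R=R_{\Delta_0},$$

are finite. Finally, we set

$$\Gamma=\max\Big\{\frac{3G^2}{\delta(1-\delta)},\frac{\Delta_0}{\bar\eta}\Big\}.$$

## 4 Rates of Convergence

The proofs of this section are in Appendix A. Theorem 1 shows that a memory length of order $\kappa^2$ suffices for accuracy $\epsilon$, where $\kappa$ is a condition number of the $\epsilon$-sublevel set.

**Theorem 1.** *Let $f$ be convex, $c\in[\frac12,1)$, $0<\epsilon<\Delta_0$, and let $\eta_{k,0}$ satisfy (4). Let $\gamma=\inf_k\|g_k\|\ge0$, take any $\kappa\ge\max\{3,\sqrt\Gamma R_\epsilon/\epsilon\}$, and set*

$$\beta=1-\frac1{2c}+\frac1{6\log\kappa},\qquad H=\max\Big\{1,\ \Gamma\min\Big\{\frac{\eta^{\max}}\epsilon,\frac1{c\gamma^2}\Big\}\Big\}.$$

*If $0<1-\xi\le\beta/(45\kappa^2)$, then $f(w_k)-f^*\le\epsilon$ for every*

$$k>\frac{44\kappa^2}\beta\log\frac{\Delta_0}{(1-\xi)s_0}+\frac{2500H}{\beta^3(1-\xi)}\log\frac{e\Delta_0}\epsilon.$$

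To read the bound, fix $c>\frac12$ and $\delta$, and suppose $\bar\eta\ge\Delta_0/G^2$, so that $\Gamma\asymp G^2$. The value $c=\frac12$ costs only powers of $\log\kappa$.

- **Convex functions.** We may take $\kappa\asymp GR/\epsilon$, so the limiting error is $O(GR\sqrt{1-\xi})$.
- **Sharp functions.** Suppose $f(w)-f^*\ge\mu\operatorname{dist}(w,W^*)$. Then $\kappa\asymp G/\mu$ works for every $\epsilon$, and $\gamma\ge\mu$. The convergence is therefore linear when $1-\xi$ is below a constant times $\mu^2/G^2$.
- **Number of iterations.** For $1-\xi\asymp\kappa^{-2}$, the bound is $H\kappa^2$ times a logarithm. This is at most $\tilde O(\epsilon^{-3})$. It is $\tilde O(G^2R^2/\epsilon^2)$ when the subgradient norms are comparable to $G$, as for the gradients of a maximum of normalized affine functions.

The last bound is optimal up to the logarithm, by the usual example (Nemirovski and Yudin, 1983). On $\|w-\mathbf 1\|_\infty$ we have $\kappa^2\asymp n$, and $n$ coordinate subgradient steps from $w_0=0$ are needed before the value can decrease.

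Theorem 2 shows that full memory removes the limiting error.

**Theorem 2.** *Let $f$ be convex, $c\in[\frac12,1)$ and $\xi=1$. Let $\eta_{k,0}$ satisfy (4), with or without the resetting (5). Then $f(w_k)\to f^*$.*

In particular, full-batch PoNoS with its default parameters needs neither smoothness nor a correct estimate of $f^*$.

Theorem 3 removes the factor $H$ and the need to tune $\xi$. It uses an Armijo constant larger than $1$, which is admissible because the slack is positive.

**Theorem 3.** *Let $f$ be convex, $\xi=1$ and $c\ge8$, and let $\eta_{k,0}$ be given by (6). Set*

$$\underline h=\min\Big\{\bar h,\frac\delta{(1+c)G^2}\Big\},\qquad L_k=\log\frac{(4+\bar hG^2)(k+1)^3\Delta_0}{s_0}.$$

*The whole run contains at most $\log_{1/\delta}(\bar h/\underline h)$ backtracks, and for every $k\ge0$,*

$$f(w_k)-f^*\le\frac{\max\{\Delta_0,\ 10R\sqrt{L_k/\underline h}\}}{\sqrt{k+1}}.$$

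For any $\bar h\ge1/G^2$, the rate is $O(GR\sqrt{L_k/k})$, and an overestimate of $\bar h$ enters only through the logarithm. If $\bar h\le1/(9G^2)$, Lemma 1 shows that no step is rejected for any $c\le8$. The bound for $c=8$ then holds for $c=\frac12$ as well.

For nonconvex functions we assume semismoothness at a point $\bar w$, in the form

$$f(w)-f(\bar w)-\langle g,w-\bar w\rangle=o(\|w-\bar w\|)\quad\text{as }w\to\bar w,\ g\in\partial f(w).\tag{7}$$

This holds everywhere for convex functions (Mifflin, 1977) and for locally Lipschitz functions definable in an o-minimal structure (Bolte et al., 2009). The latter include ReLU networks with square or cross-entropy loss.

**Theorem 4.** *Let $f$ be locally Lipschitz, $c\in(0,1)$, and let $\eta_{k,0}$ satisfy (4). Suppose that $\xi<1$ and $\bar w$ is a cluster point of $\{w_k\}$, or that $\xi=1$ and $w_k\to\bar w$. If (7) holds, then*

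$$\min_{g\in\partial f(\bar w)}\|g\|^2\le\frac{1+c-\delta}\delta\,(1-\xi)\max_{g\in\partial f(\bar w)}\|g\|^2.$$

## 5 Counterexamples

The proofs of this section are in Appendix B. Both examples use the valley

$$V(x,y)=a|x|+\rho|y|,\qquad a,\rho>0,\quad a^2+\rho^2=1,$$

with subgradients chosen among the four vectors $(\pm a,\pm\rho)$. It has $G=1$, and for $\rho\le a$ it is sharp with $\mu=\rho$.

**Theorem 5.** *Let $f=V$ with $\rho^2<c(1-\xi)$. For any positive step sizes satisfying (1), the iterates converge, and for all $k$,*

$$f(w_k)\ge\rho|y_k|\ge\rho|y_0|-\frac{\rho^2(s_0+a|x_0|)}{c(1-\xi)-\rho^2}.$$

For large $|y_0|$, the error stays above $\Delta_0/2$. Taking $\rho^2=c(1-\xi)/2$, so that $R=\Delta_0/\rho$, shows that the orders $GR\sqrt{1-\xi}$ and $\mu^2/G^2$ above cannot be improved. Moreover, the constant $(1+c-\delta)/\delta$ in Theorem 4 cannot be replaced by any number below $c$, which is its limit as $\delta\to1$.

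With mini-batches, one sample that is already fitted can drain the slack earned on the others.

**Theorem 6.** *Fix $c,\delta,c_p\in(0,1)$, $\xi\in[0,1]$, $\eta^{\max}>0$ and $p<1$. Apply mini-batch PoNoS to $f_1=V$ and $f_2\equiv0$, with $\ell=0$, $C_0=f_{i_0}(w_0)$ and independent uniform samples $i_k$. There are $\rho>0$ and $w_0\ne0$ such that, with probability at least $p$, every iterate is a point of differentiability and $V(w_k)\ge V(w_0)/3$ for all $k$.*

This problem is convex and sharp, and it satisfies interpolation.

## 6 Conclusion

We showed that the memory of the Zhang–Hager line search can replace smoothness in full-batch GD, and we determined the order of the memory needed. Full memory gives convergence on convex functions, and a step proportional to the slack makes the rate nearly optimal.

We do not know whether the factor $H$ in Theorem 1 is necessary, or which dimension-free rates hold for $c<\frac12$. By Theorem 6, a mini-batch analogue would require changing the method, for instance by keeping one reference value per sample.

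## References

- F. J. Aragón-Artacho, R. Campoy, P. Pérez-Aros, D. Torregrosa-Belén. Nonmonotone subgradient methods based on a local descent lemma. arXiv:2510.19341, 2025.
- L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific J. Math.*, 1966.
- A. Asl, M. L. Overton. Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions. *Optim. Methods Softw.*, 2020.
- J. Bolte, A. Daniilidis, A. Lewis. Tame functions are semismooth. *Math. Program.*, 2009.
- Y. Carmon, O. Hinder. Making SGD parameter-free. *COLT*, 2022.
- A. Defazio, K. Mishchenko. Learning-rate-free learning by D-adaptation. *ICML*, 2023.
- O. P. Ferreira, G. N. Grapiglia, E. M. Santos, J. C. O. Souza. A subgradient method with non-monotone line search. *Comput. Optim. Appl.*, 2023.
- L. Galli, C. Fox, W. Bartolomaeus, M. Schmidt, H. Rauhut. Flatland: The adventures of gradient descent with large step sizes. *ICML*, 2026.
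- L. Galli, H. Rauhut, M. Schmidt. Don't be so monotone: Relaxing stochastic line search in over-parameterized models. arXiv:2306.12747, 2023.
- L. Grippo, F. Lampariello, S. Lucidi. A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.*, 1986.
- C. Kanzow, L. Lehmann. A nonmonotone descent method for optimization problems defined by upper-$C^2$ functions over submanifolds. arXiv:2605.26909, 2026.
- N. Krejić, N. Krklec Jerinkić, T. Ostojić. Spectral projected subgradient method for nonsmooth convex optimization problems. arXiv:2203.12681, 2022.
- R. Mifflin. Semismooth and semiconvex functions in constrained optimization. *SIAM J. Control Optim.*, 1977.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.*, 2015.
- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.
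- S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, S. Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. *NeurIPS*, 2019.
- P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Program. Study*, 1975.
- M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
- H. Zhang, W. W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. *SIAM J. Optim.*, 2004.

# Appendix

## A Convergence Rates

In this appendix $f$ is convex, except in Section A.3. The subgradient inequality gives $|f(u)-f(v)|\le G\|u-v\|$ on $\{f\le C_0\}$. Let $M_k=\max\{s_k,d_k\}\le\Delta_k$. The first lemma relates the step size to the slack.

**Lemma 1.** *Every $\eta\le s_k/((1+c)G^2)$ satisfies (1). Moreover, let $c<1$ and let $\eta_{k,0}$ satisfy (4). Then*

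$$M_k\le\Gamma\eta_k\quad\text{whenever }\Delta_k>\epsilon\text{ and }M_k\le\Delta_k/2.\tag{8}$$

*With resetting, (8) holds with $\Gamma$ replaced by $\Gamma'=\Gamma\eta^{\max}/\min\{\bar\eta,\epsilon/(2G^2)\}$.*

*Proof.* Let $t$ be the largest number in $[0,\eta]$ with $f(w_k-tg_k)\le C_k$. Then

$$f(w_k-tg_k)\le f(w_k)+\eta G^2\le C_k-c\eta G^2<C_k.$$

By continuity $t=\eta$, which proves the first claim.

We always have $M_k\le s_k+G^2\eta_k$. If $l_k\ge1$, the step $\eta_k/\delta$ was rejected. Hence $s_k\le2G^2\eta_k/\delta$ and $M_k\le\Gamma\eta_k$, with or without resetting.

Under the conditions in (8), we have $f(w_k)-\ell\ge\Delta_k-s_k\ge\Delta_k/2$, so

$$\eta_{k,0}\ge\min\{\bar\eta,\Delta_k/(2G^2)\}\ge M_k/\Gamma.\tag{9}$$

This settles the case $l_k=0$ without resetting.

With resetting, let $\pi_k=\delta^{\bar l_k+l_k}$. We show by induction that $M_k\le\Gamma\eta^{\max}\pi_k$ for all $k$. If $l_k\ge1$, this follows from $M_k\le\Gamma\eta_k$. If $\pi_k=1$, it follows from $M_k\le\Delta_0$. Otherwise $l_k=0<\bar l_k$, so $\pi_{k-1}=\delta\pi_k$ and

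$$M_k\le d_{k-1}+G^2\eta_k\le(\delta\Gamma+G^2)\eta^{\max}\pi_k\le\Gamma\eta^{\max}\pi_k.$$

Since $\pi_k=\eta_k/\eta_{k,0}$, the first inequality in (9) concludes the proof. ∎

We now define the potential. Fix $\alpha\in[0,1]$ and $m=2+\alpha$. For $f(w)<C\le C_0$, let $s=C-f(w)$, $\Delta=C-f^*$ and

$$\psi(\sigma)=\operatorname{dist}\big(w,\{f\le C-\sigma\}\big),\qquad\Psi(w,C)=\int_0^\Delta\frac{\psi(\sigma)^m}{\sigma^{m+1}}\,d\sigma.$$

**Lemma 2.** *Let $r\ge\operatorname{dist}(w,W^*)/\Delta$. If $\Delta\ge\epsilon$, one may take $r=R_\epsilon/\epsilon$.*

*(a) The function $\psi$ vanishes on $(0,s]$. On $(s,\Delta]$, the ratio $\psi(\sigma)/(\sigma-s)$ is nondecreasing and at least $1/G$. Hence $\psi(\sigma)/\sigma$ is nondecreasing and at most $r$.*

*(b) $\Psi(w,C)\le r^m\log(\Delta/s)$.*

*(c) For $C\le C'\le C_0$, we have $\Psi(w,C)-\Psi(w,C')\le(m+1)r^m\log\frac{C'-f(w)}s$.*

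*Proof.* If $f(w)-f^*\le\epsilon$, the stated choice of $r$ is clearly valid. Otherwise, contract $w$ towards its projection on $W^*$ by the factor $\epsilon/(f(w)-f^*)$. The resulting point has value at most $f^*+\epsilon$, so $\operatorname{dist}(w,W^*)\le R_\epsilon\Delta/\epsilon$.

Let $s<\sigma\le\sigma'\le\Delta$ and $f(z)\le C-\sigma'$. By convexity, $w+\frac{\sigma-s}{\sigma'-s}(z-w)$ has value at most $C-\sigma$. Also $\sigma'-s\le f(w)-f(z)\le G\|w-z\|$. These two facts give (a), and (b) follows by integration.

For (c), write

$$\Psi(w,C)=\int_{f^*}^{f(w)}\frac{\operatorname{dist}(w,\{f\le t\})^m}{(C-t)^{m+1}}\,dt.$$

Then $-\partial_C\Psi\le(m+1)r^m\int_s^\infty\sigma^{-2}d\sigma=(m+1)r^m/s$. The same $r$ remains valid as $C$ increases, and we integrate from $C$ to $C'$. ∎

Let $\Psi_k=\Psi(w_k,C_k)$ and $\Psi_k'=\Psi(w_{k+1},C_k)$. The next lemma is the core of the analysis. When the slack is small, an accepted step decreases the potential, whether the loss goes up or down.

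**Lemma 3.** *Let $r\ge\operatorname{dist}(w_{k+1},W^*)/\Delta_k$.*

*(a) For every $c>0$, we have $\Psi_k'-\Psi_k\le\dfrac{m\,r^\alpha\eta_k}{4cM_k}$.*

*(b) If $\alpha=0$, then $\Psi_k-\Psi_k'\ge\Big(\dfrac34-\dfrac1{2c}\Big)\dfrac{\eta_k}{M_k}-\dfrac{\eta_k}{\Delta_k}$.*

*(c) If $c\in[\frac12,1)$, $\beta=1-\frac1{2c}+\frac\alpha6$ and $M_k\le\beta\Delta_k/8$, then $\Psi_k-\Psi_k'\ge\dfrac{\beta\eta_k}{2(3G)^\alpha M_k}$.*

*Proof.* We drop the index $k$ and write $\psi,\psi_+$ for the distance functions of $w_k,w_{k+1}$, both at the level $C_k$. Let $\lambda(\sigma)$ equal $0$ for $\sigma\le d$, equal $(\sigma-d)/(M-d)$ for $d<\sigma<M$, and equal $1$ otherwise. We claim that on $(0,\Delta]$,

$$\psi(\sigma)^2-\psi_+(\sigma)^2\ge\eta\,b(\sigma),\qquad b(\sigma):=2(\sigma-M)_+-\frac dc\lambda(\sigma)^2.\tag{10}$$

For $\sigma\le d$, both $\psi_+$ and $b$ vanish. If $d<\sigma<M$, then $M=s$ and $\psi_+(s)\le\eta\|g\|$. Lemma 2(a) and (3) give $\psi_+(\sigma)^2\le\lambda^2\eta^2\|g\|^2\le\lambda^2\eta d/c$, as required. In the remaining case, let $z$ be the projection of $w_k$ on $\{f\le C_k-\sigma\}$. Then $\langle g,w_k-z\rangle\ge\sigma-s\ge\sigma-M$, so

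$$\psi_+(\sigma)^2\le\|w_k-\eta g-z\|^2\le\psi(\sigma)^2-2\eta(\sigma-M)+\eta d/c.$$

This proves (10).

Let $\omega(\sigma)=(\psi_+(\sigma)/\sigma)^\alpha$, with $\omega\equiv1$ if $\alpha=0$. Convexity of $t\mapsto t^{m/2}$ gives $\psi^m-\psi_+^m\ge\frac m2\psi_+^\alpha(\psi^2-\psi_+^2)$. Therefore

$$\Psi_k-\Psi_k'\ge\frac{m\eta}2\int_0^\Delta\frac{\omega(\sigma)b(\sigma)}{\sigma^3}\,d\sigma.\tag{11}$$

Put $x=d/M\in(0,1]$ and $y=1-x$. We have

$$\int_x^1\frac{(t-x)^2}{t^3}dt=-\log x-y-\frac{y^2}2=\sum_{j\ge3}\frac{y^j}j\le\frac{y^3}{3x}.$$

Splitting the next integral at $M$, we obtain

$$d\int_0^\infty\frac{\lambda(\sigma)^2}{\sigma^3}\,d\sigma\le\frac xM\Big(\frac12+\frac y{3x}\Big)=\frac1M\Big(\frac12-\frac y6\Big).\tag{12}$$

Part (a) follows from (11), (12) and $\omega\le r^\alpha$, after dropping the positive term of $b$. Part (b) follows from (11), (12) and

$$\int_M^\Delta\frac{2(\sigma-M)}{\sigma^3}\,d\sigma=\frac{(1-M/\Delta)^2}M\ge\frac3{4M}-\frac1\Delta.$$

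For (c), let $\sigma_0=M+d/(2c)$, so that $\frac32d\le\sigma_0\le2M<\Delta$. We have $b\le0$ up to $\sigma_0$ and $b=2(\sigma-\sigma_0)$ afterwards. By Lemma 2(a), $\omega$ is nondecreasing and $\omega(\sigma_0)\ge(3G)^{-\alpha}$. The same lemma gives, for $\sigma_0\le\sigma\le\Delta$,

$$\frac{\omega(\sigma)}{\omega(\sigma_0)}\ge\Big(\frac{1-d/\sigma}{1-d/\sigma_0}\Big)^\alpha\ge e^{\zeta(\sigma)}\ge1+\zeta(\sigma),\qquad\zeta(\sigma):=\alpha\Big(\frac d{\sigma_0}-\frac d\sigma\Big)_+\le1.$$

Hence $\omega b\ge\omega(\sigma_0)(1+\zeta)b$ on all of $(0,\Delta]$. By (12) and direct integration,

$$\int_0^\infty\frac b{\sigma^3}\,d\sigma\ge\frac1M\Big(1-\frac1{2c}+\frac y6\Big),\qquad\int_0^\infty\frac{\zeta b}{\sigma^3}\,d\sigma=\frac{2\alpha d}{3\sigma_0^2}\ge\frac{\alpha x}{6M}.$$

The sum of these integrals is at least $\beta/M$. Since $(1+\zeta)b\le4\sigma$, the range $\sigma>\Delta$ contributes at most $4/\Delta\le\beta/(2M)$ to it. Inserting these bounds in (11) and using $m\ge2$ proves (c). ∎

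### A.1 Rate of Convergence for Convex Functions

Call an index $j$ *productive* if $d_j>\beta\Delta_{j+1}/8$, and let $p_N$ be the number of productive $j<N$. For such an index, (3) gives $\Delta_j\ge(1+\beta\tau_j/8)\Delta_{j+1}$. Since $\log(1+t)\ge8t/9$ on $[0,\frac18]$, the inequality $\Delta_N>\epsilon$ implies

$$\sum_{j<N\text{ productive}}\tau_j\le\frac9\beta\log\frac{\Delta_0}\epsilon.\tag{13}$$

The following lemma shows that productive indices cannot be rare.

**Lemma 4.** *Let $c,\kappa,\beta,H$ be as in Theorem 1, and assume (8). If $\log(1/\xi)\le\beta/(44\kappa^2)$ and $\Delta_N>\epsilon$, then*

$$N\le\frac{44\kappa^2}\beta\log\frac{Q_{N+1}\Delta_0}{s_0}+\frac{134H}{\beta^2}(2p_N+1).$$

*Proof.* Take $\alpha=1/\log\kappa<1$, $r=R_\epsilon/\epsilon$ and $P_k=2\Gamma(3G)^\alpha\Psi_k/\beta$. Since $3Gr\le\sqrt\Gamma r\le\kappa$, we have $(3Gr)^\alpha\le e$. For $k<N$ we also have $\Gamma\eta_k\le H\Delta_k$, because $\eta_k\le\eta^{\max}$ and $c\gamma^2\eta_k\le d_k\le\Delta_k$.

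We split each iteration $k<N$ into the step and the update of $C_k$.

- If $M_k\le\beta\Delta_k/8$, the step decreases $P$ by at least $1$, by Lemma 3(c) and (8).
- Otherwise, the step increases $P$ by at most $3e\Gamma\eta_k/(\beta M_k)\le66H/\beta^2$, by Lemma 3(a). Let $\nu$ be the number of such steps.
- The update increases $P$ by at most $\frac{22\kappa^2}\beta\log\frac1{1-\tau_k}$, by Lemma 2(c) and (3).

Lemma 2(b) gives $P_0\le\frac{22\kappa^2}\beta\log\frac{\Delta_0}{s_0}$. Moreover, $1-\tau_k=\xi Q_{k+1}/Q_{k+2}$, so $\prod_{k<N}(1-\tau_k)=\xi^N/Q_{N+1}$. Summing over $k$ yields

$$0\le P_N\le\frac{22\kappa^2}\beta\log\frac{Q_{N+1}\Delta_0}{s_0}+\frac N2-(N-\nu)+\frac{66H}{\beta^2}\nu.$$

Suppose $M_k>\beta\Delta_k/8$. If $M_k=d_k$, then $k$ is productive. If $M_k=s_k$ and $k\ge1$, then $k-1$ is productive, since $d_{k-1}\ge s_k$. Thus $\nu\le2p_N+1$, and the claim follows from $H/\beta^2\ge1$. ∎

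*Proof of Theorem 1.* The assumption gives $\xi\ge44/45$, so $\log(1/\xi)\le(1-\xi)/\xi\le\beta/(44\kappa^2)$. Suppose $\Delta_N>\epsilon$. By (13), $p_N\le\frac9{\beta(1-\xi)}\log\frac{\Delta_0}\epsilon$. Since $Q_{N+1}\le1/(1-\xi)$, Lemma 4 shows that $N$ is at most the bound in the theorem. For every larger $k$ we have $f(w_k)-f^*\le\Delta_k\le\epsilon$. ∎

*Proof of Theorem 2.* Suppose $\Delta_N>\epsilon>0$ for all $N$. Since $\tau_j=1/(j+2)$, inequality (13) and Kronecker's lemma give $p_N=o(N)$. Lemma 4 applies, with $\Gamma'\ge\Gamma$ in place of $\Gamma$ throughout if resetting is used. As $Q_{N+1}=N+1$, it gives $N\le O(\log N)+o(N)$, which is a contradiction. ∎

### A.2 Rate of Convergence for the New Initial Step Size

*Proof of Theorem 3.* By (6), the ratio $h_k=\eta_k/s_k$ is nonincreasing, and each backtrack multiplies it by $\delta$. By Lemma 1, $\underline h\le h_k\le\bar h$. This bounds the number of backtracks.

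Take $\alpha=0$ and $t_k=s_k/\Delta_k\in(0,1]$. Convexity and (3) give $d_k\le s_k+\eta_k\|g_k\|^2\le s_k+d_k/8$, so $M_k\le8s_k/7$. Since $\frac78\cdot\frac{11}{16}>\frac35$, Lemmas 3(b) and 2(c) give

$$\Psi_k-\Psi_k'\ge h_k\Big(\frac35-t_k\Big),\qquad\Psi_{k+1}\le\Psi_k'+\frac{3R^2}{\Delta_{k+1}^2}\log\frac{k+2}{k+1}.\tag{14}$$

We first show by induction that $\Psi_k$ and $\Psi_k'$ are at most $R^2L_k/\Delta_k^2$. Lemma 2(b) gives the bound for $\Psi_0$. By (14), it passes from $\Psi_k'$ to $\Psi_{k+1}$, and from $\Psi_k$ to $\Psi_k'$ when $t_k\le\frac35$. When $t_k>\frac35$, we use

$$s_k\le d_k+G\eta_k\|g_k\|\le d_k+G\sqrt{h_ks_kd_k/8}\le d_k+\frac{s_k}2+\frac{\bar hG^2d_k}{16}.$$

It follows that $\Delta_k/d_k\le4+\bar hG^2$, and Lemma 2(b) bounds $\Psi_k'$ directly.

Fix $0\le j<N$ and set $A=R^2L_N/\Delta_N^2$, so that $0\le\Psi_k'\le A$ for $k\le N$. For $j<J\le N$, inequality (14) gives

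$$\sum_{k=j+1}^J\Big(\frac35-t_k\Big)\le\sum_{k=j+1}^J\frac{\Psi_{k-1}'-\Psi_k'}{h_k}+\frac{3R^2\log(N+1)}{\underline h\Delta_N^2}\le\frac{2A}{\underline h}.$$

The last step is summation by parts, using that $1/h_k$ is nondecreasing.

By (3), $\Delta_{k-1}/\Delta_k=1+t_k/k\ge(1+1/k)^{t_k}$. A second summation by parts, with the decreasing weights $\log(1+1/k)\le1/(j+1)$, yields

$$\log\frac{\Delta_j}{\Delta_N}\ge\frac35\log\frac{N+1}{j+1}-\frac{2A}{\underline h(j+1)}.$$

Choose $j+1=\lfloor(N+1)/2\rfloor$, so that $(N+1)/(j+1)\in[2,3]$. If the subtracted term is at most $(\log2)/10$, then $(N+1)\Delta_N^2\le(j+1)\Delta_j^2$. Otherwise,

$$(N+1)\Delta_N^2\le\frac{60}{\log2}\frac{R^2L_N}{\underline h}\le\frac{100R^2L_N}{\underline h}.$$

Since $L_k$ is increasing, induction on $N$ gives $(N+1)\Delta_N^2\le\max\{\Delta_0^2,100R^2L_N/\underline h\}$. ∎

### A.3 Cluster Points for Semismooth Functions

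*Proof of Theorem 4.* Let $\rho$ and $\bar G$ be the least and greatest norms in $\partial f(\bar w)$. We may assume $\rho>0$. Let $v$ be the unit vector along the least-norm element, and fix $\theta\in(0,\rho)$. By upper semicontinuity of $\partial f$, there is a ball around $\bar w$ on which every subgradient satisfies

$$\langle g,v\rangle\ge\rho_\theta:=\rho-\theta,\qquad\|g\|\le G_\theta:=\bar G+\theta.$$

In particular, $f$ is $G_\theta$-Lipschitz on this ball.

We first show that $w_k\to\bar w$ and $C_k\to f(\bar w)$. If $\xi=1$, the first statement is assumed and the second follows by averaging. Let $\xi<1$. The sequence $C_k$ decreases and is bounded below by $f(\bar w)$, so $\sum_kd_k<\infty$ by (3). When $w_k$ lies in the ball, $\|w_{k+1}-w_k\|\le d_k/(c\rho_\theta)$. After a late enough visit close to $\bar w$, the path therefore stays in the ball and has finite length. Thus $w_k\to\bar w$ and $C_k=f(w_{k+1})+d_k\to f(\bar w)$.

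Let $T_k=\sum_{j\ge k}\eta_j$. For large $k$, the two subgradient bounds give

$$\rho_\theta T_k\le\|w_k-\bar w\|\le G_\theta T_k.$$

In particular, $\eta_k\to0$. The initial steps stay bounded away from zero. In the Polyak case, this holds because $\bar w$ is not a minimizer, so $f(\bar w)>\ell$. Hence the step $\eta_k/\delta$ is rejected for all large $k$, and

$$C_k-\frac c\delta G_\theta^2\eta_k<f\Big(w_k-\frac{\eta_k}\delta g_k\Big)\le f(w_{k+1})+\frac{1-\delta}\delta G_\theta^2\eta_k.$$

Thus $d_k\le BG_\theta^2\eta_k$, with $B=(1+c-\delta)/\delta$.

We have $f(w_k)-f(\bar w)\le C_k-f(\bar w)=\sum_{j\ge k}\tau_jd_j$ and $\tau_j\to1-\xi$. By (7), for large $k$,

$$\langle g_k,w_k-\bar w\rangle\le A_\theta T_k,\qquad A_\theta:=(1-\xi+\theta)BG_\theta^2+\theta G_\theta.$$

Telescoping the squared distances gives

$$\rho_\theta^2T_k^2\le\|w_k-\bar w\|^2=\sum_{j\ge k}\big(2\eta_j\langle g_j,w_j-\bar w\rangle-\eta_j^2\|g_j\|^2\big)\le\sum_{j\ge k}\big(2A_\theta\eta_jT_j-\rho_\theta^2\eta_j^2\big).$$

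Since $T_k^2=\sum_{j\ge k}(2\eta_jT_j-\eta_j^2)$, we conclude that $\rho_\theta^2\le A_\theta$. Letting $\theta\to0$ proves the theorem. ∎

## B Proofs of the Counterexamples

### B.1 Short Memory

*Proof of Theorem 5.* Let $S_k=\sum_{j<k}\eta_j$. Then $C_k\ge f(w_k)\ge\rho|y_k|\ge\rho|y_0|-\rho^2S_k$. Since $\|g_j\|=1$, (3) gives

$$c(1-\xi)S_k\le C_0-C_k\le s_0+a|x_0|+\rho^2S_k.$$

Hence $S_k\le(s_0+a|x_0|)/(c(1-\xi)-\rho^2)$, which proves both claims. ∎

### B.2 Mini-Batches

When $i_k=2$, the gradient vanishes. Whatever value is assigned to the Polyak step, the iterate does not move and $l_k=0$.

*Proof of Theorem 6.* Let $K=3/(\delta(1-\delta))$, $\vartheta=1-c/K$ and $\Lambda=(1-\rho^2/c)^{-1}$. Choose $\rho\in(0,\sqrt c)$ so small that $q=\Lambda\vartheta^{1/5}<1$.

Let $n_k$ count the indices $1\le j<k$ with $(i_{j-1},i_j)=(1,2)$. Almost surely $n_k/k\to1/4$. Hence there is $A\ge0$ such that, with probability at least $p$, we have $n_k\ge k/5-A$ for all $k$. We work on this event.

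Set $y_0=2\eta^{\max}/\rho$ and $\bar E_k=a|x_0|\vartheta^{-A}q^k$. Choose $x_0$ outside the countable set of finite sums of numbers $\pm a\eta^{\max}\delta^l$, and so small that

$$\sum_{k\ge0}(k+1)\bar E_k\le c\eta^{\max}.\tag{15}$$

Define $E_0=a|x_0|$ and $E_k=\max\{C_{k-1},V(w_k)\}-\rho y_k$ for $k\ge1$. We prove by induction that

$$x_k\ne0,\qquad\rho y_k\ge\eta^{\max},\qquad E_k\le E_0\Lambda^k\vartheta^{n_k}\le\bar E_k,$$

and that $c\eta_j\le E_{j+1}\le K\eta_j$ for every $j<k$ with $i_j=1$. The case $k=0$ is clear.

**Case $i_k=1$.** Since $V(w_k)\ge\eta^{\max}$, the Polyak step equals $\eta^{\max}$. All trial points have $y>0$, and $x_{k+1}\ne0$ by the choice of $x_0$. From (1) and (2),

$$c\eta_k\le E_{k+1}=C_k-\rho y_{k+1}\le E_k+\rho^2\eta_k.$$

Thus $E_{k+1}\le\Lambda E_k$. By (15), $\rho y_{k+1}\ge2\eta^{\max}-\sum_j\bar E_j/c\ge\eta^{\max}$. It remains to check $E_{k+1}\le K\eta_k$.

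- If $\eta_k=\eta^{\max}$, this follows from (15).
- If $l_k\ge1$, the step $t=\eta_k/\delta$ was rejected. Steps up to $|x_k|/a$ are accepted because $V$ is affine along them. Steps up to $(C_k-V(w_k))/2$ are accepted because $V$ is $1$-Lipschitz. Hence $C_k-\rho y_k\le3t$ and $E_{k+1}\le(3/\delta+1)\eta_k\le K\eta_k$.
- Otherwise $l_k=0<\bar l_k$. Let $j<k$ be the last index with $i_j=1$. Then $\eta_j\le\delta\eta_k$ by (5), and $E_k\le E_{j+1}$ by the next case. Hence $E_{k+1}\le(K\delta+1)\eta_k\le K\eta_k$.

**Case $i_k=2$.** Here $w_{k+1}=w_k$. If $k=0$, then $E_1=E_0$. If $k\ge1$, the bound $Q_{k+1}\le k+1$ gives $C_k\le C_{k-1}-C_{k-1}/(k+1)$, so $E_{k+1}\le E_k$.

Suppose also that $i_{k-1}=1$. Then (15) gives $C_{k-1}=\rho y_k+E_k\ge\eta^{\max}\ge(k+1)E_k$, so $C_k\le\rho y_k$. Therefore

$$E_{k+1}=V(w_k)-\rho y_k\le E_k-c\eta_{k-1}\le\vartheta E_k.$$

This completes the induction. Finally, $V(w_k)\ge\rho y_k\ge\eta^{\max}\ge V(w_0)/3$ for every $k$. ∎
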